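# Taylor's Formula for Higher-Order M-Tangent Derivatives and the Exceptional Directions of the Fritz John Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $m$th-order M-tangent derivative of Xu and Peng depends on vectors $u_1,\dots,u_{m-1}$. We ask for how many of these vectors it can fail to be affine. Let $f$ be a map on a separable Banach space whose M-tangent derivatives up to order $m$, taken with respect to its graph, exist for all vectors at one point. For every $u_1$ outside countably many Lipschitz hypersurfaces, these derivatives are shown to be generated by one polynomial. In particular, those of order at least two are affine in the last variable. No Lipschitz or convexity assumption is made. Versions for two classes of set-valued maps follow.

For problems with convex-valued data and solid ordering cones, we then study the directions $u_1$ in which the Fritz John condition of Xu and Peng fails once near cone-subconvexlikeness is dropped. If the image spaces are separable and the M-tangent and contingent derivatives agree, these directions lie on countably many Lipschitz hypersurfaces. Without this agreement, we determine exactly which sets can consist of such directions at order two, for finite-dimensional image spaces. At each order $m\ge3$, almost every direction of the plane can be of this kind.

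**Key words:** *set-valued optimization, higher-order M-tangent derivative, Taylor's formula, Fritz John condition, Lipschitz hypersurface*

**Mathematics Subject Classification:** *49J52, 49J53, 46G05, 90C29, 90C46*

## 1 Introduction

Derivatives taken along polynomial arcs are a standard tool of nonsmooth optimization. Ben-Tal and Zowe [4] used second-order derivatives along parabolas. Aubin and Frankowska [1] treated tangent sets of every order. Mohammadi, Mordukhovich and Sarabi [11] developed an extensive second-order calculus for parabolically regular sets. Xu and Peng [15] introduced the higher-order M-tangent derivative, whose first-order version is the lower derivative of Penot [13]. With it they obtained Fritz John and Kuhn-Tucker conditions in which the objective and the constraint are differentiated separately.

These conditions assume that the pair of derivatives is nearly cone-subconvexlike in the sense of Yang, Li and Wang [16], and in [15] this is verified for cone-convex data. However, the higher-order derivatives computed in [15, Examples 4.5 and 4.7] have a much stronger property. They are of the form $x\mapsto Ax+S$ with $A$ linear, even for the map $|x|+R_+$ at its kink. This suggests a question. *At a fixed point, how large can the set of directions $u_1$ be for which a higher-order derivative is not affine, or for which the multiplier rule fails?*

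For convex sets and order two, information of this kind is contained in Cominetti's description [5] of the recession directions of second-order tangent sets. Without convexity, the closest results known to us are of first order and let the base point vary. Nekvinda and Zajíček [12] considered Lipschitz maps on separable Banach spaces. They proved that the points of Gâteaux non-differentiability at which all one-sided directional derivatives exist lie on countably many Lipschitz hypersurfaces. Ioffe [9] and Zajíček [17] treated Hadamard derivatives of arbitrary maps, obtaining differentiability from directional differentiability outside $\sigma$-directionally porous sets. Del Nin [6] proved rectifiability of the set where a locally integrable function has a nonconstant blow-up. Applying such results to the first derivative at our fixed point cannot answer the question, since in Example 3.6 below all derivatives of order less than $m$ vanish identically.

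On the other hand, the substitution $x=\hat x+tu$ turns directions $u$ into boundary points of the half-space $t>0$, so the question becomes one about boundary behaviour. Bagemihl [2] proved that an arbitrary function on the disk has different limits along two arcs at only countably many boundary points. This fails in the ball, even for segments [3]. Dolženko [7] proved that the angular cluster sets of an arbitrary function on the disk coincide outside a $\sigma$-porous set.

The aim of this paper is to answer the question from this point of view. In Section 3 we prove a theorem of Bagemihl's type in separable Banach spaces, for functions having limits along all polynomial arcs. We apply it to finite differences and obtain a Taylor formula of arbitrary order for maps that are derivable along all such arcs (Theorem 3.4). In Section 4 we study the directions in which the multiplier rule fails for convex-valued data (Theorems 4.2, 4.6 and 4.8).

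## 2 Basic Concepts

Throughout, $X$ is a nonzero separable real Banach space, and $Y,Z$ are nonzero real normed spaces with closed convex pointed cones $C,D$ and dual cones $C^*,D^*$. For $F:X\to2^Y$ we put $F_+(x)=F(x)+C$. Lists are abbreviated as $\mathbf u=(u_1,\dots,u_{m-1})$.

**Definition 2.1** ([1]). For $B\subset X$, the set $T^{(m)}(B,\hat x,\mathbf u)$ consists of those $x$ for which there are $t_n\to0^+$ and $x_n\to x$ with $\hat x+\sum_{i<m}t_n^iu_i+t_n^mx_n\in B$. For $m=1$ it is the contingent cone $T(B,\hat x)$.

**Definition 2.2** ([1, 15]). Let $\hat y\in F(\hat x)$. We write $y\in M^{(m)}F(\mathbf u,\mathbf v)(x)$ if for all $t_n\to0^+$ and $x_n\to x$ there are $y_n\to y$ such that
$$\hat y+\sum_{i<m}t_n^iv_i+t_n^my_n\in F\Big(\hat x+\sum_{i<m}t_n^iu_i+t_n^mx_n\Big)+C\quad\text{for all large }n.\tag{2.1}$$
This is the M-tangent derivative, with the base point omitted from the notation. Replacing "all $t_n$ and $x_n$" by "some $t_n$ and $x_n$" gives the contingent derivative $D^{(m)}F_+(\mathbf u,\mathbf v)$. Deleting $C$ from (2.1) gives the derivative $M_c^{(m)}F$ of [15, Proposition 3.10].

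**Definition 2.3** ([16]). $F$ is nearly $C$-subconvexlike on $X$ if $\mathrm{clcone}(F(X)+C)$ is convex.

**Definition 2.4.** A map $f:X\to Y$ is *fully M-derivable of order $m$* at $\hat x$ if there are maps $f_j:X^j\to Y$ such that, for $j=1,\dots,m$ and all $u_1,\dots,u_j$,
$$f\Big(\hat x+\sum_{i<j}t^iu_i+t^jx\Big)=f(\hat x)+\sum_{i\le j}t^if_i(u_1,\dots,u_i)+o(t^j)\quad(t\to0^+,\ x\to u_j).\tag{2.2}$$

Equivalently, the derivatives $M_c^{(j)}f$, taken successively with $v_i=f_i(u_1,\dots,u_i)$, all have domain $X$. Their values are then the singletons $\{f_j(u_1,\dots,u_j)\}$. Finite maxima and minima of real $C^m$ functions are examples.

**Definition 2.5** (see [9, 12]). A *Lipschitz hypersurface* is a set $\{x+\theta(x)a:x\in H\}$, where $H$ is a closed hyperplane through $0$, $a\notin H$, and $\theta:H\to R$ is Lipschitz. A set is *sparse* if countably many Lipschitz hypersurfaces cover it.

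Lipschitz hypersurfaces are closed and nowhere dense. Sparse subsets of $R^n$ have $\sigma$-finite $(n-1)$-dimensional measure. In particular, a sparse cone in $R^2$ contains at most countably many rays.

A *polynomial of degree at most $l$* between normed spaces is a sum of diagonals of bounded $i$-linear maps, $0\le i\le l$. Polynomials are Lipschitz on bounded sets. Put
$$\Delta_a^lq(w)=\sum_{i=0}^l(-1)^{l-i}\binom liq(w+ia).$$
We use the following classical theorem [10]: *a continuous map $q:X\to Y$ with $\Delta_a^{l+1}q(w)=0$ for all $a,w\in X$ is a polynomial of degree at most $l$.*

The next lemma is a variant of the classical theorem on contingents [14, Chapter IX]. For $0<\rho<\|a\|$, let $K(a,\rho)$ be the open set $\{tb:0<t<\rho,\ \|b-a\|<\rho\}$.

**Lemma 2.6.** *Let $S\subset X$.*

(i) *If $(S-S)\cap K(a,\rho)=\emptyset$, then $S$ is sparse.*

(ii) *If $S$ is not sparse, it has a nonempty subset $Q$ with $T(Q,u)=X$ for all $u\in Q$.*

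*Proof.* (i) Choose $\ell\in X^*$ with $\ell(a)=1$. If two points of $S$ differ by $x+sa$, with $\ell(x)=0$ and $0<s<\rho$, then $\|x\|\ge\rho s$. Thus each set $S\cap\{n\rho\le\ell<(n+1)\rho\}$ is the graph of a Lipschitz function on a subset of $\ker\ell$. This function has a Lipschitz extension to $\ker\ell$.

(ii) Let $K$ run through the sets $K(a,\rho)$ with $a$ in a countable dense set and $\rho$ rational. Put
$$S_K=\{u\in S:S\cap(u+K)\text{ is sparse}\}.$$
By the Lindelöf property, $S\cap(S_K+K)$ is sparse. By (i), so is $S_K\setminus(S_K+K)$. Hence $S_K$ is sparse, and $Q=S\setminus\bigcup_KS_K$ is nonempty. For $u\in Q$, each $u+K$ meets $S$ in a nonsparse set, and therefore meets $Q$. So the closed set $T(Q,u)$ is dense in $X$. □

Set-valued maps will be handled by the scalarization of Gerth and Weidner [8]. For $e\in\mathrm{int}C$ let
$$h(x,y)=\inf\{\tau\in R:y+\tau e\in F(x)+C\}\in[-\infty,+\infty].$$
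If $C$ contains the closed ball of radius $1/L$ about $e$, then
$$h(x,y+\tau e)=h(x,y)-\tau,\qquad h(x,y')\le h(x,y)+L\|y-y'\|.\tag{2.3}$$

**Lemma 2.7.** *Fix $\mathbf u,\mathbf v$. Let $\overline h(x,y)$ and $\underline h(x,y)$ be the upper and lower limits of*
$$t^{-m}h\Big(\hat x+\sum_{i<m}t^iu_i+t^mx',\ \hat y+\sum_{i<m}t^iv_i+t^my'\Big)$$
*as $t\to0^+$ and $(x',y')\to(x,y)$. Then, for $\tau\in R$,*
$$y+\tau e\in M^{(m)}F(\mathbf u,\mathbf v)(x)\iff\overline h(x,y)\le\tau,$$
$$y+\tau e\in D^{(m)}F_+(\mathbf u,\mathbf v)(x)\iff\underline h(x,y)\le\tau.$$
*In particular, the two derivatives agree if and only if $\overline h=\underline h$.*

*Proof.* By (2.3), we may take $\tau=0$ and keep $y'=y$. Given $t_n\to0^+$ and $x_n\to x$, let $q_n$ be the corresponding quotients. If (2.1) holds with $y_n\to y$, then $\limsup q_n\le0$ by (2.3). Conversely, if $\limsup q_n\le0$, then (2.1) holds with $y_n=y+(\max\{q_n,0\}+1/n)e$. Both equivalences follow. □

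## 3 Taylor's Formula for the Higher-Order M-Tangent Derivative

Fix an integer $k\ge1$. An *arc* is a polynomial $p:R\to X$ of degree at most $k$. A limit or an estimate in $(t,x)$ is taken *along $p$* if $t\to0^+$ and $t^{-k}(x-p(t))\to0$.

We begin with a form of Osgood's argument on points of uniform convergence that needs no continuity.

**Lemma 3.1.** *Let $T$ be a metric Baire space, $(W,d)$ a metric space, $g:(0,1)\times T\to W$ and $g_0:T\to W$. Suppose that, for each $w\in T$, $g(t,w')\to g_0(w)$ as $t\to0^+$ with $\mathrm{dist}(w',w)<t^{k+1}$. Then, for a dense set of $w$,*
$$g(t,w')\to g_0(w)\quad\text{as }t\to0^+,\ w'\to w.\tag{3.1}$$
*In particular, $g_0$ is continuous at these points.*

*Proof.* Fix $\varepsilon>0$. Let $T_n$ be the set of $w$ such that $d(g(t,w'),g_0(w))\le\varepsilon$ whenever $t<1/n$ and $\mathrm{dist}(w',w)<t^{k+1}$. These sets cover $T$, so $O_\varepsilon=\bigcup_n\mathrm{int}\,\mathrm{cl}T_n$ is open and dense.

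If $w'\in\mathrm{cl}T_n$ and $s,t<1/n$, comparison with a sufficiently close point of $T_n$ gives
$$d(g(s,w'),g(t,w'))\le2\varepsilon.$$
Let $w\in\mathrm{int}\,\mathrm{cl}T_n$. Fix $s<1/n$ so small that $d(g(s,w'),g_0(w))\le\varepsilon$ when $\mathrm{dist}(w',w)<s^{k+1}$. Then $d(g(t,w'),g_0(w))\le3\varepsilon$ for all $t<1/n$ and all $w'$ in a neighbourhood of $w$. Hence (3.1) holds on $\bigcap_jO_{1/j}$. □

**Proposition 3.2.** *Let $\Omega\subset X$ be a $G_\delta$ set and $(W,d)$ a metric space. Suppose that $E:(0,1)\times X\to W$ has a limit $E[p]$ along every arc $p$ with $p(0)\in\Omega$. Then, for all $u\in\Omega$ outside a sparse set, $E[p]$ is the same for all arcs with $p(0)=u$.*

*Proof.* Otherwise, for some $\eta>0$, the set of $u\in\Omega$ at which two such limits are more than $\eta$ apart is not sparse. Let $Q$ be the subset of it given by Lemma 2.6(ii).

Give $T=(\Omega\cap\mathrm{cl}Q)\times X$ the sum metric. It is a $G_\delta$ subset of a Banach space, hence a Baire space. Apply Lemma 3.1 to $g(t,(u,w))=E(t,u+tw)$. We obtain $(u_0,w_0)\in T$, $c\in W$ and $\delta>0$ such that
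$$d(E(t,u+tw),c)\le\eta/2\quad\text{if }u\in Q,\ \|u-u_0\|<\delta,\ \|w-w_0\|<\delta,\ t<\delta.\tag{3.2}$$

Choose $u\in Q$ with $\|u-u_0\|<\delta$, and let $p$ be any arc with $p(0)=u$. Since $T(Q,u)=X$, there are $t_n\to0^+$ and $b_n\to p'(0)-w_0$ with $u+t_nb_n\in Q$. Then
$$p(t_n)=(u+t_nb_n)+t_nw_n,\qquad w_n=\frac{p(t_n)-u}{t_n}-b_n\to w_0.$$
By (3.2), $d(E[p],c)\le\eta/2$. Thus any two limits at $u$ are at most $\eta$ apart, a contradiction. □

The next step passes from limits to expansions. The Taylor polynomial that one would like to subtract depends on $u$, so Proposition 3.2 cannot be applied to the remainder. We apply it instead to finite differences, which remove that polynomial.

**Proposition 3.3.** *Let $\Omega\subset X$ be a $G_\delta$ set and $\phi:(0,1)\times X\to Y$. Suppose that for every arc $p$ with $p(0)\in\Omega$ there is a polynomial $\Psi_p:R\to Y$ with $\phi(t,x)=\Psi_p(t)+o(t^k)$ along $p$. Then, for every $u\in\Omega$ outside a sparse set, there is a polynomial $P_u:R\times X\to Y$ of degree at most $k$ such that*
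$$\phi(t,x)=P_u(t,x-u)+o(t^k)$$
*along every arc with $p(0)=u$.*

*Proof.* For $l=0,\dots,k$ we construct a $G_\delta$ set $\Omega_l\subset\Omega$, with $\Omega\setminus\Omega_l$ sparse, and polynomials $P_u^l$ of degree at most $l$ such that
$$\phi(t,x)=P_u^l(t,x-u)+o(t^l)\quad\text{along every arc with }p(0)=u\in\Omega_l.\tag{3.3}$$
When discarding a sparse set we discard countably many whole hypersurfaces covering it, which preserves the $G_\delta$ property. The case $l=0$ is Proposition 3.2 for $E=\phi$. Let $1\le l\le k$, and assume (3.3) for $l-1$.

*Step 1: the remainder has limits.* For $u\in\Omega_{l-1}$ put
$$R_u(t,x)=t^{-l}\big(\phi(t,x)-P_u^{l-1}(t,x-u)\big).$$
Along an arc with $p(0)=u$,
$$t^lR_u(t,x)=\Psi_p(t)-P_u^{l-1}(t,p(t)-u)+o(t^k).$$
The polynomial in $t$ on the right is $o(t^{l-1})$, so it is divisible by $t^l$. Therefore $R_u$ has a limit $r_u(p)\in Y$ along $p$.

*Step 2: differences of these limits are constant.* For $a\in X$ define
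$$E_a(t,x)=t^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\phi(t,x+ita).$$
This function does not involve $u$. An $l$th difference annihilates $P_u^{l-1}(t,\cdot)$. Hence, along every arc with $p(0)=u\in\Omega_{l-1}$, the function $E_a$ has the limit
$$\sum_{i=0}^l(-1)^{l-i}\binom li\,r_u\big(t\mapsto p(t)+ita\big).\tag{3.4}$$
Let $X_0$ be a countable dense subset of $X$. Apply Proposition 3.2 on $\Omega_{l-1}$ to each $E_a$ with $a\in X_0$. This gives $\Omega_l$ such that, for $u\in\Omega_l$ and $a\in X_0$, the value (3.4) does not depend on the arc starting at $u$.

Fix $u\in\Omega_l$. For each $\gamma(t)=t^2p_2+\dots+t^kp_k$ put
$$q_\gamma(w)=r_u\big(t\mapsto u+tw+\gamma(t)\big).$$
We have shown that
$$\Delta_a^lq_\gamma\text{ is constant on }X\text{ for every }a\in X_0.\tag{3.5}$$

*Step 3: each $q_\gamma$ is a polynomial.* Apply Lemma 3.1 to $g(t,w)=R_u(t,u+tw+\gamma(t))$. It shows that $q_\gamma$ has a dense set of continuity points. So, for $\varepsilon>0$, the open set $V$ of points at which the oscillation of $q_\gamma$ is less than $\varepsilon$ is dense.

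Given $w\in X$, the set of $a$ with $w+a,\dots,w+la\in V$ is open and dense, and hence meets $X_0$. Take such an $a\in X_0$ and solve (3.5) for the term $i=0$. This shows that the oscillation of $q_\gamma$ at $w$ is at most $2^l\varepsilon$. Thus $q_\gamma$ is continuous everywhere.

Now (3.5) extends to all $a\in X$, so $\Delta_a^{l+1}q_\gamma=0$. Hence $q_\gamma$ is a polynomial of degree at most $l$.

*Step 4: $q_\gamma$ does not depend on $\gamma$.* By Lemma 3.1 with $\gamma=0$, there is a dense set of $w$ for which $R_u(t,u+tw')\to q_0(w)$ as $t\to0^+$ and $w'\to w$. Taking $w'=w+\gamma(t)/t$ gives $q_\gamma(w)=q_0(w)$ on this set. By continuity, $q_\gamma=q_0$. That is, $r_u(p)=q_0(p'(0))$ for every arc starting at $u$.

Write $q_0=\sum_{i=0}^lq^{(i)}$ with $q^{(i)}$ homogeneous of degree $i$, and set
$$P_u^l(t,y)=P_u^{l-1}(t,y)+\sum_{i=0}^lt^{l-i}q^{(i)}(y).$$
Along $p$ we have $(x-u)/t\to p'(0)$. Therefore
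$$t^{-l}\big(\phi(t,x)-P_u^l(t,x-u)\big)=R_u(t,x)-q_0\big((x-u)/t\big)\to0,$$
which is (3.3). □

**Theorem 3.4** (Taylor's formula). *Let $f:X\to Y$ be fully M-derivable of order $m\ge2$ at $\hat x$. Let $1\le i<m$, and fix $u_1,\dots,u_{i-1}$. For every $u_i$ outside a sparse set there is a polynomial $P:R\times X\to Y$ of degree at most $m-i$ such that, for all $u_{i+1},\dots,u_m\in X$,*
$$\sum_{j=i}^mt^{j-i}f_j(u_1,\dots,u_j)=P\big(t,\ tu_{i+1}+\dots+t^{m-i}u_m\big)+O(t^{m-i+1}).\tag{3.6}$$
*In particular, there is one bounded linear operator $A:X\to Y$ such that*
$$f_j(u_1,\dots,u_{j-1},x)=f_j(u_1,\dots,u_{j-1},0)+Ax\tag{3.7}$$
*for all $i<j\le m$ and all $u_{i+1},\dots,u_{j-1},x\in X$.*

*Proof.* Put $k=m-i$ and
$$\phi(t,x)=t^{-i}\Big(f\Big(\hat x+\sum_{j<i}t^ju_j+t^ix\Big)-f(\hat x)-\sum_{j<i}t^jf_j(u_1,\dots,u_j)\Big).$$
By (2.2), along $p(t)=u_i+tu_{i+1}+\dots+t^ku_m$ this equals the left side of (3.6) plus $o(t^k)$. Proposition 3.3 with $\Omega=X$ gives (3.6).

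Let $A$ be the linear part of $P(0,\cdot)$. In the coefficient of $t^{j-i}$ on the right of (3.6), the vector $u_j$ occurs only through $Au_j$. This gives (3.7). □

**Remark 3.5.** Take $m=3$ and $i=1$. For $u_1$ outside a sparse set, the theorem says that
$$f_2(u_1,u_2)=a_2+Au_2,\qquad f_3(u_1,u_2,u_3)=a_3+Bu_2+Q(u_2)+Au_3,$$
with $A,B$ linear and $Q$ quadratic. This is the form that the chain rule gives for a $C^3$ map, except that all coefficients may depend on $u_1$.

In general, $f_m(\mathbf u,\cdot)$ can be non-affine only if *every* $u_i$ lies in a sparse set determined by its predecessors. The set of $u_1$ for which (3.6) fails is a cone, as rescaling $t$ shows. For $X=R^2$ it therefore contains at most countably many rays.

Countably many hypersurfaces can really occur.

**Example 3.6.** Let $\dim X\ge2$ and $m\ge2$, and let $\ell_1,\ell_2,\dots\in X^*$ have norm one. With $\chi(\tau)=\tau/(1+\tau^2)$, put
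$$\omega(x)=\sum_{n\ge1}3^{-n}\|x\|^m\chi\big(\ell_n(x)/\|x\|^m\big),\qquad\omega(0)=0.$$
Since $|\omega(x)|\le\|x\|^m$, (2.2) holds at $\hat x=0$ with $\omega_j=0$ for $j<m$. It also holds for $j=m$ when $u_1=0$.

If $u_1\ne0$, then along $tu_1+\dots+t^mu_m+o(t^m)$ the argument of $\chi$ in each term has a limit in $[-\infty,+\infty]$. By dominated convergence, $\omega$ is fully M-derivable of order $m$ at $0$.

If $\|u_1\|=1$ and $I=\{n:\ell_n(u_1)=0\}$ is nonempty, then
$$\omega_m(u_1,0,\dots,0,x)=\sum_{n\in I}3^{-n}\chi(\ell_n(x)).$$
This function is bounded and odd, and its derivative at $0$ is $\sum_{n\in I}3^{-n}\ell_n\ne0$. So it is not affine. Hence (3.7) fails at every nonzero $u_1\in\bigcup_n\ker\ell_n$.

Proposition 3.3 also yields a result with a moving base point. For $k=1$ and Lipschitz $f$ it is contained in [12].

**Corollary 3.7.** *Let $f:X\to Y$ be fully M-derivable of order $k$ at every point of an open set $\Omega$. For every $u\in\Omega$ outside a sparse set there is a polynomial $P_u:X\to Y$ of degree at most $k$ with $f(x)=P_u(x-u)+o(t^k)$ along every arc starting at $u$.*

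*Proof.* Apply Proposition 3.3 to $\phi(t,x)=f(x)$. Let $P^{(j)}(t,y)$ be the homogeneous part of degree $j\ge1$ of the resulting polynomial. The arcs $u+tw$ give $P^{(j)}(1,w)=f_j(w,0,\dots,0)$, which is positively homogeneous of degree $j$ in $w$. So $P^{(j)}$ does not depend on $t$. □

We turn to set-valued maps. Convexity of the graph of $M^{(m)}F$ is obtained in [15, Proposition 3.7] from convexity of the epigraph of $F$. The next two results do not assume this.

**Corollary 3.8.** *Let $F(x)=f(x)+K$, where $K\subset Y$ is convex and $f$ is fully M-derivable of order $m\ge2$ at $\hat x$. For every $u_1$ outside a sparse set there is a bounded linear operator $A$ such that, for all $u_2,\dots,u_{m-1}$ and all $\mathbf v$,*
$$M^{(m)}F(\mathbf u,\mathbf v)(x)=Ax+S(\mathbf u,\mathbf v),\qquad x\in X,$$
*where $S(\mathbf u,\mathbf v)$ is convex and possibly empty.*

*Proof.* Take $A$ from Theorem 3.4 with $i=1$, and put
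$$b(t)=\hat y-f(\hat x)+\sum_{j<m}t^j\big(v_j-f_j(u_1,\dots,u_j)\big)-t^mf_m(\mathbf u,0).$$
By (2.2) and (3.7), $y\in M^{(m)}F(\mathbf u,\mathbf v)(x)$ if and only if
$$\mathrm{dist}\big(b(t)+t^m(y-Ax),\,K+C\big)=o(t^m).$$
This is a convex condition on $y-Ax$. □

If both the objective and the constraint have this form, their pair of derivatives has convex graph for $u_1$ outside a sparse set. The near subconvexlikeness required in [15, Theorems 4.2 and 4.4] is then automatic.

For a general $F$, write $z_i=(u_i,v_i)$ and index the derivatives by $z_1,z_2,\dots$. Call $(z_1,\dots,z_j)$ a *boundary chain* if each $v_i$ is a boundary point of $M^{(i)}F(z_1,\dots,z_{i-1})(u_i)$. The empty list is a boundary chain.

**Theorem 3.9.** *Let $m\ge2$, let $Y$ be a separable Banach space, and let $e\in\mathrm{int}C$. Write $Y=Y_0\oplus Re$ with $Y_0$ closed, and let $\pi:X\times Y\to X\times Y_0$ be the projection along $(0,e)$. Suppose that, for $j=1,\dots,m$ and every boundary chain of length $j-1$, the derivatives $M^{(j)}F$ and $D^{(j)}F_+$ agree and take neither the value $\emptyset$ nor the value $Y$.*

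*Then there is a sparse set $N\subset X\times Y_0$ with the following property. If $\pi z_1\notin N$, there is a nonzero $\lambda\in(X\times Y)^*$ such that, for $2\le j\le m$ and all $z_2,\dots,z_{j-1}$,*
$$\mathrm{graph}\,M^{(j)}F(z_1,\dots,z_{j-1})=\{z:\lambda(z)\le c\}$$
*for some $c\in[-\infty,+\infty]$.*

*Proof.* Put $\hat z=(\hat x,\hat y)$. We show by induction on $j$ that $h$ satisfies (2.2) at $\hat z$ with real coefficients $h_1,\dots,h_j$, and that the boundary chains of length $j$ are the lists on which all these coefficients vanish.

Given $z_1,\dots,z_{j-1}$, put $z_i'=z_i+h_i(z_1,\dots,z_i)(0,e)$. By (2.3),
$$h\Big(\hat z+\sum_{i<j}t^iz_i'+t^jz\Big)=h\Big(\hat z+\sum_{i<j}t^iz_i+t^jz\Big)-\sum_{i<j}t^ih_i(z_1,\dots,z_i).$$
Taking $z=0$ and using the induction hypothesis, we see that $(z_1',\dots,z_{j-1}')$ is a boundary chain. By the assumption and Lemma 2.7, the left side divided by $t^j$ has a finite limit as $t\to0^+$ and $z\to z_j$. This limit is $h_j(z_1,\dots,z_j)$. For $j=1$ and $z_1=0$ its finiteness also gives $h(\hat z)=0$.

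For a boundary chain of length $j-1$, the graph of $M^{(j)}F$ is $\{z:h_j(z_1,\dots,z_{j-1},z)\le0\}$. In its last variable $h_j$ inherits both properties (2.3). So the boundary points of the values of $M^{(j)}F$ are given by $h_j=0$. This completes the induction.

Restrict $h$ to $\hat z+X\times Y_0$ and replace its infinite values by $0$, which does not affect (2.2). Theorem 3.4 with $i=1$ gives $N$ and $A$. If $z_i=\pi z_i+\tau_i(0,e)$, then (2.3) gives
$$h_j(z_1,\dots,z_j)=h_j(\pi z_1,\dots,\pi z_j)-\tau_j.$$
Hence $h_j(z_1,\dots,z_{j-1},\cdot)$ is affine, with linear part $\lambda(\pi z+\tau(0,e))=A\pi z-\tau$. This proves the assertion for boundary chains. For any other list, the first nonzero $h_i$ makes $\overline h$ identically $+\infty$ or identically $-\infty$, so the graph is empty or all of $X\times Y$. □

## 4 Higher-Order Fritz John Conditions without Near Subconvexlikeness

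In this section $m\ge2$, and $C$ and $D$ have nonempty interior. For $F:X\to2^Y$ and $G:X\to2^Z$, consider the problem
$$\text{(VP)}\qquad\min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$
We assume that all sets $F(x)+C$ and $G(x)+D$ are convex. This holds for all single-valued maps, and it imposes nothing on the dependence on $x$.

Let $(\hat x,\hat y)$ be a weak minimizer: $\hat x$ is feasible, $\hat y\in F(\hat x)$, and $F(x)$ misses $\hat y-\mathrm{int}C$ for every feasible $x$. Fix $\hat z\in G(\hat x)\cap(-D)$. Then
$$\big((F(x)+C-\hat y)\times(G(x)+D-\hat z)\big)\cap\big(-\mathrm{int}(C\times D)\big)=\emptyset\quad\text{for all }x\in X.\tag{4.1}$$

For $v_i\in-C$ and $w_i\in-D$, the Fritz John condition of [15, Theorem 4.2] asks for a nonzero $(s^*,k^*)\in C^*\times D^*$ such that
$$s^*(y)+k^*(z)\ge0\quad\text{for all }x\in X,\ y\in M^{(m)}F(\mathbf u,\mathbf v)(x),\ z\in M^{(m)}G(\mathbf u,\mathbf w)(x).\tag{4.2}$$

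**Definition 4.1.** A direction $u_1$ is *exceptional of order $m$* if no such pair exists for some choice of $u_2,\dots,u_{m-1}\in X$, $v_i\in-C$ and $w_i\in-D$.

Rescaling $t$ shows that the exceptional directions form a cone. By (2.1),
$$M^{(m)}F(\mathbf u,\mathbf v)(x)\subset M^{(m)}F(\mathbf u,\mathbf 0)(x)\quad\text{if all }v_i\in-C,$$
and likewise for $G$. So a multiplier for $\mathbf v=\mathbf 0$, $\mathbf w=\mathbf 0$ serves all admissible $\mathbf v,\mathbf w$, and only this case has to be considered.

**Theorem 4.2** (Fritz John condition outside a sparse set). *Let $Y$ and $Z$ be separable. Suppose that, for all $\mathbf u$,*
$$M^{(m)}F(\mathbf u,\mathbf 0)=D^{(m)}F_+(\mathbf u,\mathbf 0),\qquad M^{(m)}G(\mathbf u,\mathbf 0)=D^{(m)}G_+(\mathbf u,\mathbf 0).$$
*Then the exceptional directions of order $m$ form a sparse set. More precisely, for each $u_1$ outside a sparse set, one nonzero pair in $C^*\times D^*$ satisfies (4.2) for all $u_2,\dots,u_{m-1}$ and all admissible $\mathbf v,\mathbf w$. One component of this pair can be taken to be zero.*

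*Proof.* Let $k=m-1$. By Lemma 2.7, for each $y\in Y$ the function
$$E_y(t,x)=t^{-m}h(\hat x+tx,\hat y+t^my)$$
has a limit along every arc in the metrizable space $[-\infty,+\infty]$. Apply Proposition 3.2 for $y$ in a countable dense set. For $u_1$ outside a sparse set, these limits do not depend on the arc starting at $u_1$. By (2.3), the same then holds for every $y$.

By Lemma 2.7, the set $S_F=M^{(m)}F(\mathbf u,\mathbf 0)(x)$ therefore depends only on $u_1$. It is convex because $F_+$ has convex values. After discarding another sparse set, we obtain $S_G$ in the same way.

If $S_F$ met $-\mathrm{int}C$ and $S_G$ met $-\mathrm{int}D$, then (2.1) would contradict (4.1) at $\hat x+t_nu_1$ for large $n$. So one of the two intersections is empty, say the first. Separation gives $s^*\in C^*\setminus\{0\}$ with $s^*\ge0$ on $S_F$, and $(s^*,0)$ is the required pair. □

Under these hypotheses, the objective and the constraint have to be coupled in (4.2) only for a sparse set of first directions. That set may contain the most informative directions of a given problem, and the rule can fail on it.

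**Example 4.3.** With $\omega$ from Example 3.6, let $C=D=R_+$ and
$$F(x)=\{\min(\omega(x),2\omega(x))\},\qquad G(x)=\{\min(-\omega(x),-2\omega(x))\}.$$
Feasibility means $\omega(x)\ge0$, so $(0,0)$ is a weak minimizer. The hypotheses of Theorem 4.2 hold.

Let $0\ne u_1\in\bigcup_n\ker\ell_n$. Then $\omega_m(u_1,0,\dots,0,\cdot)$ takes both signs. So (4.2) forces $s^*\ge2k^*$ and $k^*\ge2s^*$, that is, $s^*=k^*=0$. All these directions are exceptional.

The hypotheses of [15] do not require the two derivatives to agree. We now drop this requirement. Examples will come from the following construction.

**Lemma 4.4.** *Let $r\ge2$, and let $A_1,\dots,A_r\subset X\setminus\{0\}$ have empty intersection. Put $B_i=X\setminus A_i$ and*
$$\psi_i(x)=\|x\|^{m+1}-\mathrm{dist}(x,B_i).$$
*Let $F=\{(\psi_1,\dots,\psi_{r-1})\}$, $G=\{\psi_r\}$, $C=R_+^{r-1}$ and $D=R_+$. Then $(0,0)$ is a weak minimizer, and $M^{(m)}F(\mathbf u,\mathbf 0)$ and $M^{(m)}G(\mathbf u,\mathbf 0)$ have domain $X$ for every $\mathbf u$. If $T^{(m)}(B_i,0,\mathbf u)\ne X$ for all $i$, then $u_1$ is exceptional of order $m$.*

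*Proof.* All $\psi_i$ vanish at $0$, and at each $x\ne0$ one of them is positive. So $(0,0)$ is a weak minimizer. Since $\psi_i(x)\le\|x\|^{m+1}$, every value of the two derivatives contains $0$.

If $x_i\notin T^{(m)}(B_i,0,\mathbf u)$, there is $\varepsilon>0$ with
$$\mathrm{dist}\Big(\sum_{j<m}t^ju_j+t^mx_i,\ B_i\Big)\ge\varepsilon t^m\quad\text{for small }t>0.$$
Hence the product of the two derivatives at $x_i$ contains $-\varepsilon$ times the $i$th unit vector of $R^r$. Then (4.2) forces the $i$th coordinate of $(s^*,k^*)$ to vanish. □

Since the exceptional directions form a cone, we describe them in an affine slice. Write $X=R\times X'$ with $X'\ne\{0\}$, and consider the directions $(1,u)$.

**Definition 4.5.** A set $S\subset X'$ is *$r$-thin* if there are nonempty open sets $U_1,\dots,U_r\subset X'$ and $\delta>0$ such that
$$\bigcap_{i=1}^r(S+tU_i)=\emptyset\quad\text{for }0<t<\delta.$$

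In other words, there is an $r$-point pattern of which $S$ contains no small, approximately homothetic copy.

**Theorem 4.6** (Exceptional directions of order two). *Let $r\ge2$ be an integer.*

(i) *If $\dim Y+\dim Z=r$, the set of $u\in X'$ for which $(1,u)$ is exceptional of order two is a countable union of $r$-thin sets.*

(ii) *Conversely, let $S$ be a countable union of $r$-thin sets. There is a problem with single-valued locally Lipschitz data, $Y=R^{r-1}$ and $Z=R$, for which every $(1,u)$ with $u\in S$ is exceptional of order two.*

*Proof.* (i) Let $u_1=(1,u)$ be exceptional, and put
$$\Phi(x)=M^{(2)}F(u_1,0)(x)\times M^{(2)}G(u_1,0)(x).$$
The substitution $s=t+\lambda t^2$ in (2.1) shows that $\Phi(x+\lambda u_1)=\Phi(x)$ for $\lambda\in R$. Thus $\Phi(X)=\Phi(\{0\}\times X')$.

The convex hull of $\Phi(X)$ meets $-\mathrm{int}(C\times D)$, since otherwise separation would give a multiplier. By Carathéodory's theorem, some simplex with vertices in $\Phi(X)$ meets this cone. If the simplex has $r+1$ vertices, move the common point in a direction of $-\mathrm{int}(C\times D)$ until it reaches a facet. We obtain $\xi_i\in X'$ and $(y_i,z_i)\in\Phi(0,\xi_i)$, $i=1,\dots,r$, such that the convex hull of the points $(y_i,z_i)$ meets $-\mathrm{int}(C\times D)$.

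Choose $(y_i',z_i')\in(y_i,z_i)+\mathrm{int}(C\times D)$ from a fixed countable dense set, so close to $(y_i,z_i)$ that this property persists. There are a rational $\delta>0$ and neighbourhoods $U_i$ of $\xi_i$, taken from a fixed countable base, such that
$$\hat y+t^2y_i'\in F\big(\hat x+t(1,u+t\xi)\big)+C,\qquad\hat z+t^2z_i'\in G\big(\hat x+t(1,u+t\xi)\big)+D\tag{4.3}$$
for $0<t<\delta$ and $\xi\in U_i$. Indeed, a sequence violating (4.3), with $t\to0^+$ and $\xi\to\xi_i$, would contradict (2.1).

There are only countably many possible data $(y_i',z_i',U_i)_{i\le r}$ and $\delta$. Let $S$ be the set of all $u$ sharing the same data. Suppose that $p\in\bigcap_i(S+tU_i)$ with $0<t<\delta$. Then the inclusions (4.3) hold for all $i$ at the single point $\hat x+t(1,p)$. A convex combination of them contradicts (4.1). So $S$ is $r$-thin.

(ii) Write $S\subset\bigcup_nS_n$, where $S_n$ is $r$-thin with data $U_{n,i}$ and $\delta_n$. We may take each $U_{n,i}$ bounded. We may also take $S_n$ closed, because $\mathrm{cl}S_n+tU_{n,i}=S_n+tU_{n,i}$. Put
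$$A_{n,i}=\{t(1,p):0<t<\delta_n,\ p\in S_n+tU_{n,i}\},$$
$$A_i=\bigcup_n\Big(A_{n,i}\setminus\bigcup_{n'<n}\bigcup_{i'}A_{n',i'}\Big).$$
A point lying in every $A_i$ would lie in $\bigcap_iA_{n,i}$ for a single $n$, and this set is empty. So Lemma 4.4 applies with $m=2$.

Let $u\in S$, let $n$ be the least index with $u\in S_n$, and choose $\xi_i\in U_{n,i}$. A point $t(1,u)+t^2(0,\xi_i)+o(t^2)$ can be written as $s(1,u+s\xi)$ with $s\to0^+$ and $\xi\to\xi_i$. For small $t$ it lies in $A_{n,i}$. It lies in no $A_{n',i'}$ with $n'<n$, since $\mathrm{dist}(u,S_{n'})>0$. Hence $(0,\xi_i)\notin T^{(2)}(B_i,0,(1,u))$, and $(1,u)$ is exceptional. □

**Remark 4.7.** By Lemma 2.6(i), $2$-thin sets are sparse. Conversely, every Lipschitz hypersurface is $2$-thin. So for one scalar objective and one scalar constraint, the class in Theorem 4.6 is exactly that of the sparse sets.

For $r=3$ the class is already larger when $X'=R$. Consider the uncountable set of numbers $\sum_{n\ge1}d_n10^{-n}$ with $d_n\in\{0,1\}$. For any three of its points, one of the two consecutive gaps is at least eight times the other. So it is $3$-thin, with $U_i=(i-0.1,\,i+0.1)$.

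In finite dimensions every $r$-thin set $S$ is Lebesgue null. Indeed, at a density point $u$ of $\mathrm{cl}S$, each $u-tU_i$ would meet $S$ for small $t$.

Thus, in finite dimensions, the second-order rule holds in almost every direction, however $F$ and $G$ depend on $x$. From order three on this is false. The example uses a digit construction of a family of lines, in the spirit of constructions of Besicovitch sets.

**Theorem 4.8** (Exceptional directions of order at least three). *For every $m\ge3$ there is a problem (VP) with $X=R^2$, $\dim Y<\infty$, $Z=R$ and single-valued locally Lipschitz data, for which $(0,0)$ is a weak minimizer and every direction with nonzero first coordinate is exceptional of order $m$. Moreover, $M^{(m)}F(\mathbf u,\mathbf 0)$ and $M^{(m)}G(\mathbf u,\mathbf 0)$ have domain $R^2$ for all $\mathbf u$.*

*Proof.* Let $k=m-1\ge2$. For $u\in R$ put
$$\beta(u)=-\sum_{i\ge0}3^{-(k-1)i}\big(3^{ki}u-\lfloor3^{ki}u\rfloor\big),\qquad S_t=\{u+t\beta(u):u\in R\}.$$
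For $0<t\le1/3$, choose $j\ge0$ with $3t\le3^{-j}<9t$, and put $\eta=t\,3^{-(k-1)j}$. Then $3t^k\le\eta\le9^kt^k$, and
$$u+t\beta(u)=\kappa u+t\sum_{i\le j}3^{-(k-1)i}\lfloor3^{ki}u\rfloor-\varepsilon(u),$$
where
$$\kappa=1-t\sum_{i\le j}3^i\in(0,1),\qquad0\le\varepsilon(u)\le\eta/2.$$

The middle term is constant on each interval $[n3^{-kj},(n+1)3^{-kj})$. It increases by at least $\eta$ from each such interval to the next. Call the images of these intervals *blocks*. They cover $S_t$. Each has diameter at most $3^{-kj}+\eta/2\le2\cdot9^kt^k$, and distinct blocks are at distance at least $\eta/2>t^k$.

Put $r=4\cdot9^k+3$. For $i=1,\dots,r$ let
$$A_i=\big\{(\pm t,tp):0<t\le1/3,\ \mathrm{dist}(p-it^k/2,\,S_t)<t^k/4\big\}.$$
A point common to all $A_i$ would give $s_1,\dots,s_r\in S_t$ with
$$|s_i-s_{i+1}|<t^k,\qquad|s_1-s_r|>(r-2)t^k/2>2\cdot9^kt^k.$$
The first inequalities put all $s_i$ in one block, and the last rules this out. So Lemma 4.4 applies.

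Take $u_1=(\pm1,u)$, $u_2=(0,\beta(u))$, and $u_j=0$ for $2<j<m$. With last vector $(0,i/2)$, these define the polynomial curve
$$c(t)=\big(\pm t,\ t(u+t\beta(u)+it^k/2)\big).$$
A point $c(t)+o(t^m)$ has first coordinate $\pm s$ with $s=t+o(t^m)$. It therefore equals $c(s)+(0,o(s^m))$, and so lies in $A_i$ for small $t$. Thus $(0,i/2)\notin T^{(m)}(B_i,0,\mathbf u)$ for every $i$. By Lemma 4.4, $(\pm1,u)$ is exceptional, and so are its positive multiples. □

## 5 Conclusions

On a separable Banach space, full M-derivability at a single point forces Taylor's formula in every first direction outside countably many Lipschitz hypersurfaces. The formula holds simultaneously for all later vectors, and the derivatives of orders $2,\dots,m$ share one linear part. Any countable union of closed hyperplanes through the origin, apart from the origin itself, can consist of directions where the formula fails.

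For convex-valued data and solid cones, the same bound holds for the directions in which the Fritz John condition of [15] fails, provided that the image spaces are separable and the M-tangent and contingent derivatives agree. Without this agreement the answer depends on the order. At order two, with $\dim Y+\dim Z=r$, a set in an affine slice can consist of exceptional directions exactly when it is a countable union of $r$-thin sets. At every higher order, almost all directions of the plane can be exceptional.

## References

[1] J.P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] F. Bagemihl, Curvilinear cluster sets of arbitrary functions, *Proc. Nat. Acad. Sci. U.S.A.* 41 (1955) 379–382.

[3] F. Bagemihl, Rectilinear limits of a function defined inside a sphere, *Michigan Math. J.* 4 (1957) 147–150.

[4] A. Ben-Tal and J. Zowe, Necessary and sufficient optimality conditions for a class of nonsmooth minimization problems, *Math. Programming* 24 (1982) 70–91.

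[5] R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions, *Appl. Math. Optim.* 21 (1990) 265–287.

[6] G. Del Nin, Rectifiability of the jump set of locally integrable functions, arXiv:2001.04675.

[7] E.P. Dolženko, Boundary properties of arbitrary functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 31 (1967) 3–14.

[8] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990) 297–320.

[9] A.D. Ioffe, Typical convexity (concavity) of Dini-Hadamard upper (lower) directional derivatives of functions on separable Banach spaces, *J. Convex Anal.* 17 (2010) 1019–1032.

[10] S. Mazur and W. Orlicz, Grundlegende Eigenschaften der polynomischen Operationen I, II, *Studia Math.* 5 (1934) 50–68, 179–189.

[11] A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, Parabolic regularity in geometric variational analysis, *Trans. Amer. Math. Soc.* 374 (2021) 1711–1763.

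[12] A. Nekvinda and L. Zajíček, Gâteaux differentiability of Lipschitz functions via directional derivatives, *Real Anal. Exchange* 28 (2002/2003) 287–320.

[13] J.-P. Penot, Differentiability of relations and differential stability of perturbed optimization problems, *SIAM J. Control Optim.* 22 (1984) 529–551.

[14] S. Saks, *Theory of the Integral*, 2nd ed., New York, 1937.

[15] Y.H. Xu and Z.H. Peng, Higher-order Kuhn-Tucker optimality conditions for set-valued optimization, *Pac. J. Optim.* 14 (2018) 349–367.

[16] X.M. Yang, D. Li and S.Y. Wang, Near-subconvexlikeness in vector optimization with set-valued functions, *J. Optim. Theory Appl.* 110 (2001) 413–427.

[17] L. Zajíček, Gâteaux and Hadamard differentiability via directional differentiability, *J. Convex Anal.* 21 (2014) 703–713.
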